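# Quorum Mechanisms: The Price of Divisible Noise for Differential Privacy under Large Composition

Claude

*Autonomous unpublished manuscript*

***Abstract*—Schrödinger mechanisms improve on Gaussian noise by an unbounded factor when large errors are heavily penalized. We determine how much of this gain survives when the noise must be a sum of $m$ i.i.d. shares, as in federated learning. Suppose that $n$ queries of sensitivity $s$ are answered with additive noise under $(\varepsilon,\delta)$-differential privacy, where $\varepsilon\le1$ and $L=\log(\varepsilon/\delta)$ exceeds an absolute constant. A share may be arbitrarily correlated across queries. For $n\ge L^{10}$, we prove that the least expected normalized $\ell_\alpha$ error is of order $\sigma\sqrt{\min\{\alpha,m,\log L\}}$, where $\sigma=s\sqrt{2nL}/\varepsilon$. For infinitely divisible noise, $n\ge L$ suffices. The upper bound uses a new construction, the quorum mechanism, whose maximum error replaces the Gaussian factor $\sqrt{\log n}$ by $\sqrt{\log L}$. We also find the leading constant. For fixed $\varepsilon$, as $n\to\infty$ and then $\delta\to0$, the least expected maximum error of infinitely divisible noise is $(\kappa+o(1))\,\sigma\sqrt{\log\log(1/\delta)}$, where $\kappa=2\min_{t>0}\sqrt{e^t-1}/t\approx2.485$.**

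## I. Introduction

Differential privacy (DP) [1] is usually achieved by adding noise to the answers of queries, and the best shape of the noise depends on how errors are charged. Alghamdi, Asoodeh, Calmon, Gomez, Kosut and Sankar [2] identified this shape for many queries of small sensitivity. Their *Schrödinger mechanism* minimizes Fisher information subject to a bound on an expected cost $c$. For $c(x)=|x|^\alpha$ with $\alpha$ large, its Fisher information is smaller by a factor of order $\alpha$ than that of Gaussian noise with the same cost.

Gaussian noise has an advantage that this comparison omits: it is the sum of any number of i.i.d. shares. Each client of a federated system can add one share, and secure aggregation reveals only the noisy total [3]–[5]. No single party then knows the noise. In this paper we ask how far the gains of [2] extend to noise that can be split in this way.

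There is reason to expect that they do not extend at all. An infinitely divisible law cannot have lighter tails than every Gaussian unless it is a point mass [6]. Accordingly, when each query receives fresh infinitely divisible noise, the gain shrinks to a constant factor (Proposition 1).

A client can, however, correlate its own share across the queries. We show that this still gains only a constant factor while $\alpha\le\log\log(\varepsilon/\delta)$. Beyond that point the optimal error stops growing, and even the *maximum* error over $n$ queries can be kept within a factor of order $\sqrt{\log\log(\varepsilon/\delta)}$ of the Gaussian standard deviation, however large $n$ is.

### A. Related Work and Contributions

Write $L=\log(\varepsilon/\delta)$ and $\sigma=s\sqrt{2nL}/\varepsilon$. The Gaussian mechanism has maximum error of order $\sigma\sqrt{\log n}$. Steinke and Ullman [7] showed that a trusted curator can reduce the factor $\sqrt{\log n}$. Dagan and Kur [8] and Ghazi, Kumar and Manurangsi [9] removed it, using bounded noise and sparse-vector corrections respectively. Neither method supplies infinitely divisible noise. For mean squared error and Euclidean sensitivity, Gaussian noise is asymptotically optimal in high dimension when $\delta$ is small [10].

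Infinitely divisible noise has been optimized for one query and large $\varepsilon$ [11], [12]. In that setting, Harrison and Manurangsi [12] proved that divisibility costs only a constant factor in mean squared error. For the maximum error over many queries, we know of no published upper bound below that of the Gaussian mechanism, and no published lower bound above the one for a trusted curator.

For $\varepsilon\le1$, and $L$ between an absolute constant and $n$, we:

1. prove that a private sum of $m$ i.i.d. shares has $\ell_\alpha$ error $\Omega(\sigma\sqrt{\min\{\alpha,m,\log L\}})$ (Theorem 1);
2. match this bound, even for adaptive queries, when the noise is infinitely divisible or $n\ge L^{10}$ (Theorem 2);
3. find the exact constant for the maximum error of infinitely divisible noise, in the limit $n\to\infty$ followed by $\delta\to0$ (Theorem 3).

The lower bounds concern data-independent additive noise with i.i.d. shares. They do not cover shares with different laws or general multiparty computation.

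We borrow several tools. Testing against a random sign vector is the fingerprinting method [13], and its combination with group privacy is from [7]. Decorrelating a random vector by revealing a few coordinates is the pinning method of [14], [15]. Proving adaptive privacy through a martingale of scores follows [8]. Our construction bounds the noise without using cancellation between jumps, an alternative to chaining that is central to the theory of infinitely divisible processes [16], [17]. Noise at several scales appears, for another purpose, in [12].

### B. Notation and Assumptions

Logarithms are natural. The coordinates of $z\in\mathbb R^n$ are $z(i)$, and norms are normalized:
$$\|z\|_\alpha:=\Big(\frac1n\sum_{i=1}^n|z(i)|^\alpha\Big)^{1/\alpha},\qquad \|z\|_\infty:=\max_i|z(i)|.$$
Thus $\|z\|_\alpha$ is nondecreasing in $\alpha$. For a real random variable $\xi$, we put $[\xi]_k:=(\mathbb E|\xi|^k)^{1/k}$. The score of an absolutely continuous probability density function (PDF) $p$ is $-p'/p$, set to zero where $p=0$. Its second moment is the Fisher information $I(p)$. Entropy and mutual information are $H(\cdot)$ and $I(\cdot\,;\cdot)$, and $\Phi$ is the standard normal distribution function.

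The letter $K$ denotes positive absolute constants that may change between occurrences, while $K_\eta$ may depend on $\eta$. Throughout,
$$L:=\log\frac{\varepsilon}{\delta},\qquad\lambda:=\log L,\qquad\sigma:=\frac{s\sqrt{2nL}}{\varepsilon}.$$

**Assumption 1.** *We have $0<\varepsilon\le1$ and $L_0\le L\le n$, where $L_0$ is a sufficiently large absolute constant.*

## II. From Schrödinger Mechanisms to Divisible Noise

Let $f_1,\dots,f_n$ be real queries, each changing by at most $s$ between neighboring datasets. On the dataset $d$, an additive mechanism releases $f_i(d)+Z(i)$ for $1\le i\le n$. The noise vector $Z$ is *$(\varepsilon,\delta)$-DP at sensitivity $s$* if
$$\mathbb P(Z+a\in A)\le e^\varepsilon\,\mathbb P(Z\in A)+\delta\tag{1}$$
for all $a\in[-s,s]^n$ and all Borel sets $A$. It is *adaptively* $(\varepsilon,\delta)$-DP if the answers satisfy the DP inequality even when each $f_i$ is chosen after the earlier answers have been seen.

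**Definition 1.** A random vector is *$m$-divisible* if it has the law of $W_1+\dots+W_m$ for some i.i.d. random vectors $W_j$, called its *shares*. It is *infinitely divisible*, written $m=\infty$, if this holds for every finite $m$.

In [2], the coordinates of $Z$ are i.i.d. with PDF $p$, and the privacy loss is asymptotically proportional to $I(p)$. For that model, an elementary calculation shows the effect of divisibility.

**Proposition 1.** *Let $c(x)=|x|^\alpha$ with $2\le\alpha<\infty$. The Schrödinger PDF for $c$ satisfies $I(p)\,\mathbb E_p[c]^{2/\alpha}\le\pi^2$. Every $m$-divisible PDF of finite cost satisfies*
$$I(p)\,\mathbb E_p[c]^{2/\alpha}\ge e^{-2}\min\{\lfloor\alpha/2\rfloor,m\}.$$

For the Gaussian PDF this product is of order $\alpha$. Hence no infinitely divisible PDF improves on it by more than a constant factor.

We now allow any dependence among the coordinates of a share. We measure utility by $\mathbb E\|Z\|_\alpha$, the expected $\alpha$-th root of the average cost incurred. For i.i.d. coordinates with PDF $p$, this tends to $\mathbb E_p[c]^{1/\alpha}$ as $n\to\infty$.

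**Definition 2.** For $\alpha\in[1,\infty]$ and $m\in\mathbb N\cup\{\infty\}$, the *optimal relative error* is
$$R_{\alpha,m}(n,\varepsilon,\delta):=\inf_Z\frac{\mathbb E\|Z\|_\alpha}{\sigma},$$
where $Z$ ranges over the $m$-divisible vectors in $\mathbb R^n$ that satisfy (1). By scaling, it does not depend on $s$.

## III. From Divisibility to an Iterated Logarithm

### A. Anti-Concentration and Pinning

The first ingredient says that private noise must be spread out even on events of very small probability.

**Lemma 1.** *Let $\gamma=2^{-18}$. Under Assumption 1, every $Z$ satisfying (1) and every $z\in\mathbb R^n$ obey*
$$\mathbb P\big(|Z(i)-z(i)|\le\gamma\sigma\text{ for at least }n/16\text{ indices }i\big)\le e^{-\gamma L}.$$

The second says that, once a few coordinates of each share are revealed, the coordinates of the sum obey a law of large numbers.

**Lemma 2.** *Let $X$ be a discrete random vector with $\frac1n\sum_iH(X(i))\le H_0$, where $H_0>0$, and let $T\in\mathbb N$. There is a subvector $\Theta$ of $X$, with fewer than $T$ coordinates and $H(\Theta)\le2TH_0$, that has the following property.*

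*Let $(X_j,\Theta_j)_{j\le m}$ be i.i.d. copies of $(X,\Theta)$, and put $\boldsymbol\Theta=(\Theta_1,\dots,\Theta_m)$. For any $A\subset\mathbb R$, the fraction $F$ of coordinates of $X_1+\dots+X_m$ that lie in $A$ satisfies*
$$\mathbb E\big(F-\mathbb E[F\mid\boldsymbol\Theta]\big)^2\le\sqrt{mH_0/T}.$$

We call $\Theta_j$ the *pattern* of the $j$-th share.

### B. The Lower Bound

**Theorem 1.** *There is an absolute constant $c_0>0$ such that, under Assumption 1, for all $\alpha\in[1,\infty]$ and $m\in\mathbb N\cup\{\infty\}$,*
$$R_{\alpha,m}(n,\varepsilon,\delta)\ge c_0\sqrt{\min\{\alpha,m,\log L\}}.$$

The proof merges the shares into $u$ groups, with $u$ of order $\min\{\alpha,m,\log L\}$, and proceeds in three steps.

1. We reveal a pattern of entropy $e^{O(u)}$ from each group.
2. For a typical pattern $w$, all groups show $w$ with probability far above $e^{-\gamma L}$. By Lemma 1, much of the noise must remain random once the patterns are known.
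3. That randomness is a sum of $u$ independent parts, so it reaches order $\sigma\sqrt u$ with probability $e^{-O(u)}$. By Lemma 2, with constant probability an $e^{-O(u)}$ fraction of the coordinates do reach that size.

Step 2 needs $e^{O(u)}\le L$, which is the source of the iterated logarithm.

## IV. From the Lower Bound to the Quorum Mechanism

### A. The Construction

Divide the queries into $B$ blocks. For each block, a Poisson number of volunteers, with mean $r$, add bounded noise to every query in the block. The error in a block is at most proportional to its number of volunteers, whatever its length. A union bound is therefore needed only over blocks, and it costs a constant factor when $r$ is of order $\log B$.

A block may attract too few volunteers. To protect it, we add further levels that have more volunteers and smaller amplitudes. Privacy depends on an average over the blocks. Once $B$ is a little larger than $L$, this average is close to its typical value outside an event of probability less than $\delta$.

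For $\eta\in(0,1/2]$, we use the jump
$$V:=(1-\eta)\,U+\eta\cdot\tfrac2\pi\arctan G,\tag{2}$$
where $U$ is a uniform sign and $G$ is an independent standard Gaussian. Then $|V|\le1$ and $\operatorname{Var}V\ge(1-\eta)^2$.

**Definition 3.** Fix $\eta\in(0,1/2]$, an integer $B\le n$, a rate $r>0$ and a scale $\tau>0$. Put query $i$ in block $b(i)=i\bmod B$. Let $h_0=1$ and $h_\ell=\eta2^{-\ell}\ell^{-2}$ for $\ell\ge1$. The *quorum mechanism* adds the noise
$$Z(i)=\tau\sum_{\ell\ge0}h_\ell\sum_{k=1}^{N_{b(i),\ell}}V_{i,\ell,k},\tag{3}$$
where $N_{b,\ell}\sim\mathrm{Poisson}(2^\ell r)$, each $V_{i,\ell,k}$ is a copy of $V$, and all these variables are independent.

This noise is infinitely divisible, since replacing $r$ by $r/m$ in (3) gives one of $m$ shares. We say that block $b$ has a *quorum* at level $\ell$ if
$$N_{b,\ell}\ge\nu_\ell:=\lceil(1-\eta)2^\ell r\rceil.$$
The privacy proof uses only the first quorum of each block, together with the following criterion.

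**Lemma 3.** *Let $Z(1),\dots,Z(n)$ be independent, with even PDFs of finite Fisher information and scores $\rho_i$. Put*
$$Q:=s^2\sum_i\rho_i(Z(i))^2,\qquad\varphi(x):=\frac x\varepsilon\,e^{-\varepsilon^2/(2x)},\qquad\varphi(0):=0.$$
*For $0<\varepsilon\le1$, the noise $Z$ is adaptively $(\varepsilon,2\mathbb E\varphi(Q))$-DP.*

### B. Optimality up to Constants

**Theorem 2.** *Under Assumption 1, the following hold.*

1. *For every $\alpha\in[1,\infty]$, some infinitely divisible, adaptively $(\varepsilon,\delta)$-DP noise satisfies $\mathbb E\|Z\|_\alpha\le K\sigma\sqrt{\min\{\alpha,\log L\}}$.*
2. *If $n\ge L^{10}$, then for every $m\in\mathbb N$, some $m$-divisible, adaptively $(\varepsilon,\delta)$-DP noise satisfies $\|Z\|_\infty\le K\sigma\sqrt m$ almost surely.*

The case $m=1$ of the second part is a bounded-noise mechanism of the kind found in [8]. Combining Theorems 1 and 2 gives the optimal order.

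**Corollary 1.** *Under Assumption 1, if $m=\infty$ or $n\ge L^{10}$, then*
$$R_{\alpha,m}(n,\varepsilon,\delta)\asymp\sqrt{\min\{\alpha,m,\log L\}},$$
*with absolute implied constants.*

### C. Maximum Error: The Exact Constant

When $\eta$ is small, the quorum noise has variance about $\tau^2r$, so privacy calls for $\tau\approx\sigma/\sqrt r$. With $B=L^{1+o(1)}$ blocks, a Chernoff bound with parameter $t$ gives a maximum error of about
$$\sigma\cdot\frac{\log L+r(e^t-1)}{t\sqrt r}.$$
The minimum over $r$ and $t$ is $\kappa\sigma\sqrt{\log L}$, where
$$\kappa:=2\min_{t>0}\frac{\sqrt{e^t-1}}{t}\approx2.485,\tag{4}$$
with minimizer $t_*\approx1.594$. The next theorem makes this calculation rigorous and shows that no infinitely divisible noise does better.

**Theorem 3.** *Fix $\varepsilon\in(0,1]$, and let $m=m(\delta)$ satisfy $L^3\le m\le\infty$. Then*
$$\lim_{\delta\to0}\liminf_{n\to\infty}\frac{R_{\infty,m}(n,\varepsilon,\delta)}{\sqrt{\log\log(1/\delta)}}=\lim_{\delta\to0}\limsup_{n\to\infty}\frac{R_{\infty,m}(n,\varepsilon,\delta)}{\sqrt{\log\log(1/\delta)}}=\kappa.$$
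*The limit is attained by quorum mechanisms that are adaptively private.*

Theorem 3 is asymptotic, and the constants in Theorems 1 and 2 are not tuned. We make no claim about the value of $n$ at which the quorum mechanism overtakes Gaussian noise in practice.

## Appendix A: Proof of Proposition 1

The product $I(p)\mathbb E_p[c]^{2/\alpha}$ is invariant under scaling. The Schrödinger PDF minimizes Fisher information among PDFs of no greater cost [2, Theorem 2], so it minimizes this product. The PDF $\cos^2(\pi x/2)$ on $[-1,1]$ has Fisher information $\pi^2$ and cost at most $1$. This proves the first claim.

For the second, let $k=\min\{\lfloor\alpha/2\rfloor,m\}$. If $m=\infty$, replace $m$ by $k$. Let $Z,Z'$ be independent with PDF $p$ and variance $v$. Then $Z-Z'$ is a sum of $m$ i.i.d. symmetric variables of variance $2v/m$. Every term in the expansion of its $2k$-th moment is nonnegative. Keeping only the products of $k$ distinct squares gives
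$$\mathbb E(Z-Z')^{2k}\ge\binom mk\frac{(2k)!}{2^k}\Big(\frac{2v}m\Big)^k\ge\Big(\frac{4kv}{e^2}\Big)^k.$$
Hence $[Z]_\alpha^2\ge[Z]_{2k}^2\ge kv/e^2$. The Cramér–Rao bound $I(p)v\ge1$ finishes the proof. ∎

## Appendix B: Proofs of Lemmas 1 and 2

### A. Proof of Lemma 1

By scaling and translation, take $s=1$ and $z=0$. Let $E$ be the event in the statement. Put $M=\gamma\sigma$ and $k=\lfloor\gamma L/\varepsilon\rfloor$. Assumption 1 gives $\gamma L/(2\varepsilon)\le k\le M$, and therefore $k^2n/M^2\ge L/8$.

Let $\chi$ clip real numbers to $[-2M,2M]$. Let $U$ be a uniform sign vector independent of $Z$, and define
$$A_U:=\Big\{y:\sum_iU(i)\chi(y(i))>kn/32\Big\}.$$
Hoeffding's inequality, applied conditionally on $Z$, gives
$$\mathbb P(Z\in A_U)\le\exp\Big(-\frac{k^2n}{2^{13}M^2}\Big)\le e^{-4\gamma L}.$$

On the other hand,
$$U(i)\chi\big(Z(i)+kU(i)\big)=U(i)\frac{\chi(Z(i)+k)+\chi(Z(i)-k)}2+\frac{\chi(Z(i)+k)-\chi(Z(i)-k)}2.$$
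The second term is nonnegative, and it equals $k$ when $|Z(i)|\le M$. Given $Z$, the sum of the first terms is symmetric. Thus $\mathbb P(Z+kU\in A_U)\ge\mathbb P(E)/2$.

Apply (1) $k$ times for each fixed $U$, and then average over $U$. This yields
$$\tfrac12\mathbb P(E)\le e^{\varepsilon k}\big(\mathbb P(Z\in A_U)+\delta/\varepsilon\big)\le e^{\gamma L}\big(e^{-4\gamma L}+e^{-L}\big).$$
Hence $\mathbb P(E)\le4e^{-3\gamma L}\le e^{-\gamma L}$. ∎

### B. Proof of Lemma 2

Choose indices $i_1,i_2,\dots$ independently and uniformly. Let $e_t$ be the average, over the indices, of $H\big(X(i_{t+1})\mid X(i_1),\dots,X(i_t)\big)$. Then $0\le e_t\le H_0$, and $e_t-e_{t+1}$ is the average of
$$I\big(X(i_{t+1});X(i_{t+2})\mid X(i_1),\dots,X(i_t)\big).$$
Some $t<T$ therefore has $e_t-e_{t+1}\le H_0/T$. For $\Theta=(X(i_1),\dots,X(i_t))$, the quantity
$$\frac{H(\Theta)}{TH_0}+\frac T{H_0}\cdot\frac1{n^2}\sum_{i,i'}I\big(X(i);X(i')\mid\Theta\big)$$
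has average at most $2$. Fix indices for which it is at most $2$.

By independence of the copies, the mutual information between $(X_j(i))_j$ and $(X_j(i'))_j$ given $\boldsymbol\Theta$ is $m\,I(X(i);X(i')\mid\Theta)$. Let $E_i$ be the event $\sum_jX_j(i)\in A$. Pinsker's and Jensen's inequalities give
$$\mathbb E\big|\operatorname{Cov}(1_{E_i},1_{E_{i'}}\mid\boldsymbol\Theta)\big|\le\sqrt{\tfrac m2\,I\big(X(i);X(i')\mid\Theta\big)}.$$
Averaging over $i,i'$ and using Jensen's inequality again gives $\mathbb E\operatorname{Var}(F\mid\boldsymbol\Theta)\le\sqrt{mH_0/T}$. ∎

## Appendix C: Proof of Theorem 1

We need a lower bound on the tail of a sum.

**Lemma 4.** *Let $u\ge48^2$, and let $Y_1,\dots,Y_u$ be independent and symmetric. Suppose that at least $u/4$ of them satisfy $\mathbb E\min\{Y_j^2,1\}\ge1/(2u)$. Then*
$$\mathbb P\Big(\sum_jY_j\ge\frac{\sqrt u}{12}\Big)\ge\frac{8^{-u}}4.$$

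*Proof.* Put $v=1/(2u)$. For each index satisfying the hypothesis, choose $t_j\in(0,1]$ so that $\xi_j=t_j\min\{|Y_j|,1\}$ has second moment $v$. Let $\widetilde{\mathbb P}$ have density $\prod_jD_j$, with the product over these indices, where
$$D_j:=\frac{1+\xi_j/\sqrt v}{1+\mathbb E\xi_j/\sqrt v}.$$
Then $\mathbb ED_j^2\le4$ and $\mathbb E[D_j\xi_j]=\sqrt v$.

Under $\widetilde{\mathbb P}$ the $\xi_j$ are independent and lie in $[0,1]$. Their sum has mean $\mu\ge\sqrt u/6\ge8$ and variance at most $\mu$. By Chebyshev's inequality, the event $E=\{\sum_j\xi_j\ge\mu/2\}$ has $\widetilde{\mathbb P}(E)\ge1/2$. The Cauchy–Schwarz inequality then gives $\mathbb P(E)\ge4^{-u}/4$. Given the absolute values, all the $Y_j$ are nonnegative with probability at least $2^{-u}$. ∎

Let $Z$ be $m$-divisible and satisfy (1), and set
$$u:=\big\lfloor\min\{\alpha,m,(\log L)/10\}\big\rfloor.$$
Lemma 1 with $z=0$ gives $\mathbb E\|Z\|_\alpha\ge\mathbb E\|Z\|_1\ge\gamma\sigma/4$. This proves the theorem when $u$ is bounded, so we may assume that $u$ exceeds a large absolute constant.

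Rescale so that $\gamma\sigma=2$. We must show that $\mathbb E\|Z\|_\alpha\ge\sqrt u/K$, and we may assume that $\mathbb E\|Z\|_\alpha\le\sqrt u$. If $m=\infty$, replace $m$ by $u$.

**Step 1: merging, rounding and pinning.** The shares are integrable because $Z$ is. Center them and extend them to an infinite i.i.d. sequence. Let $Z'$ be the sum of the first $u\lceil m/u\rceil$ of them, a number between $m$ and $2m$.

Up to a translation, $Z'$ is $Z$ plus independent noise, so it satisfies (1). It is also a sum of $u$ i.i.d. centered vectors $X_1',\dots,X_u'$. Adding an independent centered vector cannot decrease an expected norm, so
$$\mathbb E\|X_1'\|_1\le\mathbb E\|Z'\|_\alpha\le2\,\mathbb E\|Z-\mathbb EZ\|_\alpha\le4\,\mathbb E\|Z\|_\alpha\le4\sqrt u.\tag{5}$$

Round each coordinate of $X_j'$ to the nearest multiple of $2/u$, and call the result $X_j$. The sum $\widehat Z=\sum_jX_j$ satisfies $\|\widehat Z-Z'\|_\infty\le1$.

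An integer-valued variable $Y$ has $H(Y)\le\mathbb E|Y|+1$, by comparison with the law proportional to $e^{-|y|}$. Hence (5) gives
$$\frac1n\sum_iH(X_1(i))\le2u^{3/2}+\frac32\le u^2.$$
Apply Lemma 2 to the $u$ vectors $X_j$, with $H_0=u^2$ and $T=\lceil e^{9u}\rceil$. Then $H(\Theta)\le4u^2e^{9u}$.

**Step 2: the patterns leave noise behind.** For an index $i$ and a pattern $w$, let $Y_{i,w}$ be the difference of two independent samples from the law of $X_1(i)$ given $\Theta_1=w$. Call $(i,w)$ *loud* if
$$\mathbb E\min\{Y_{i,w}^2,1\}\ge\frac1{2u}.$$
Call $w$ *quiet* if $(i,w)$ fails to be loud for at least $n/4$ indices $i$.

Fix a quiet $w$, and condition on $\Theta_1=\dots=\Theta_u=w$. The difference of two independent copies of $\widehat Z(i)$ is then a sum of $u$ copies of $Y_{i,w}$. Truncating the summands at $1$ and applying Chebyshev's inequality shows that this sum leaves $[-1,1]$ with probability at most $u\,\mathbb E\min\{Y_{i,w}^2,1\}$.

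If $(i,w)$ is not loud, that probability is below $1/2$. So there is a number $z(i)$ such that $|\widehat Z(i)-z(i)|\le1$ with conditional probability at least $1/2$. Define $z(i)$ arbitrarily for the other indices.

The fraction of indices with $|Z'(i)-z(i)|\le2$ now has conditional mean at least $1/8$. It is therefore at least $1/16$ with conditional probability at least $1/16$. Since $\gamma\sigma=2$, Lemma 1 gives
$$\tfrac1{16}\,\mathbb P(\Theta=w)^u\le e^{-\gamma L}.$$
Thus every quiet $w$ has $-\log\mathbb P(\Theta=w)\ge(\gamma L-3)/u$. By Markov's inequality and $L\ge e^{10u}$,
$$\mathbb P(\Theta\text{ is quiet})\le\frac{uH(\Theta)}{\gamma L-3}\le\frac{4u^3e^{9u}}{\gamma e^{10u}-3}\le\frac13.$$
For a uniform index $i$, the pair $(i,\Theta)$ is consequently loud with probability at least $\frac23\cdot\frac34=\frac12$.

**Step 3: many coordinates are large.** Let $f$ be the fraction of indices $i$ for which at least $u/4$ of the pairs $(i,\Theta_j)$ are loud. A variable in $[0,1]$ with mean at least $\mu$ is at least $x<\mu$ with probability at least $(\mu-x)/(1-x)$. Using this twice gives $\mathbb Ef\ge1/3$ and then $\mathbb P(f\ge1/6)\ge1/5$.

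Fix $\boldsymbol\Theta$ and an index $i$ counted by $f$. Lemma 4, applied to the difference of two conditionally independent copies of $\widehat Z(i)$, gives
$$\mathbb P\big(|\widehat Z(i)|\ge\sqrt u/24\ \big|\ \boldsymbol\Theta\big)\ge\beta:=8^{-u-1}.$$
Let $F$ be the fraction of indices with $|\widehat Z(i)|\ge\sqrt u/24$. Then $\mathbb E[F\mid\boldsymbol\Theta]\ge\beta f$. Since $\log64<9/2$, Lemma 2 gives
$$\mathbb P\big(|F-\mathbb E[F\mid\boldsymbol\Theta]|>\beta/12\big)\le144\cdot64^{u+1}u^{3/2}e^{-9u/2}\le\frac1{10}.$$

So $F\ge\beta/12$ with probability at least $1/10$. On that event, since $\alpha\ge u$,
$$\|\widehat Z\|_\alpha\ge\|\widehat Z\|_u\ge(\beta/12)^{1/u}\,\frac{\sqrt u}{24}\ge\frac{\sqrt u}{216}.$$
By (5), $4\,\mathbb E\|Z\|_\alpha\ge\mathbb E\|\widehat Z\|_\alpha-1\ge\sqrt u/2160-1$. As $u$ is large, this proves the theorem. ∎

## Appendix D: Proof of Lemma 3

Fix two neighboring datasets. By conditioning on the analyst's randomness, we may assume that the analyst is deterministic. Given the earlier answers $y_{<i}$, let the $i$-th query take the values $x_i$ and $x_i+a_i$ on the two datasets. Both $x_i$ and $a_i$ are functions of $y_{<i}$, and $|a_i|\le s$.

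Let $p_i$ be the PDF of $Z(i)$. The densities
$$\pi_t(y):=\prod_ip_i(z_i),\qquad z_i:=y_i-x_i-ta_i,\qquad0\le t\le1,$$
interpolate between the two laws of the answers. For each $y$, the map $t\mapsto\pi_t(y)$ is absolutely continuous, and its derivative is almost everywhere $\pi_t(y)S$, where $S=\sum_ia_i\rho_i(z_i)$.

Under $\pi_t$, the $z_i$ are independent with PDFs $p_i$, and $a_i$ is a function of $z_{<i}$. Given all the $|z_i|$, the signs of the $z_i$ are independent and uniform. Since each $\rho_i$ is odd, Azuma's inequality bounds the conditional probability of $S>x$ by $e^{-x^2/(2Q)}$. Hence
$$\mathbb E_{\pi_t}(S-\varepsilon)_+\le\mathbb E\int_\varepsilon^\infty\frac x\varepsilon\,e^{-x^2/(2Q)}\,dx=\mathbb E\varphi(Q).$$

For a Borel set $A$, put $P(t)=\int_A\pi_t$. The scores are integrable, so Fubini's theorem shows that $P$ is absolutely continuous, with
$$P'(t)=\mathbb E_{\pi_t}[S1_A]\le\varepsilon P(t)+\mathbb E\varphi(Q)\quad\text{almost everywhere}.$$
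Integrating gives $P(1)\le e^\varepsilon P(0)+\frac{e^\varepsilon-1}{\varepsilon}\mathbb E\varphi(Q)$. Finally, $(e^\varepsilon-1)/\varepsilon\le2$. ∎

## Appendix E: Proof of Theorem 2

### A. Moment Bounds

Let $q=\lceil L\rceil$. The inequality $e^{-y}\le(q-1)!/y^{q-1}$ gives $2\varphi(x)\le\varepsilon(2qx/\varepsilon^2)^q$. Therefore
$$[Q]_q\le\frac{\varepsilon^2}{2eq}\quad\Longrightarrow\quad2\,\mathbb E\varphi(Q)\le\delta.\tag{6}$$
Since $s^2n/\sigma^2=\varepsilon^2/(2L)$, it suffices to bound $[Q]_q$ by a small constant times $s^2n/\sigma^2$.

For independent real variables $\xi_j$ and $k\ge2$, symmetrization and Khintchine's inequality give
$$\Big[\sum_j(\xi_j-\mathbb E\xi_j)\Big]_k\le2\sqrt k\,\Big(\sum_j[\xi_j]_k^2\Big)^{1/2}.\tag{7}$$

The score of $\frac2\pi\arctan G$, evaluated at that variable, is $\frac\pi2(G^3-G)$. Its $k$-th moment norm is at most $Kk^{3/2}$. We use the standard fact that, in a sum of independent variables, the score of the sum is the conditional expectation of the score of any summand with finite Fisher information (see [18]). It shows that the score of $V$ has $k$-th moment norm at most $Kk^{3/2}/\eta$.

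Let $S_N$ be a sum of $N$ independent copies of $V$. Its score $\rho_N(S_N)$ is the conditional expectation of the average of their $N$ scores. By (7),
$$\big[\rho_N(S_N)^2\big]_k\le K_\eta\,k^4/N\qquad(k\ge1).\tag{8}$$

### B. Bounds for the Quorum Mechanism

**Error.** Put $A_b=\sum_\ell h_\ell N_{b,\ell}$, so that $\|Z\|_\infty\le\tau\max_bA_b$. For $t>0$, convexity gives $e^{th_\ell}-1\le h_\ell(e^t-1)$. Also $\sum_\ell2^\ell h_\ell\le1+2\eta$. Hence $\log\mathbb Ee^{tA_b}\le(1+2\eta)r(e^t-1)$. In particular, the series (3) converges almost surely, and
$$\mathbb E\|Z\|_\infty\le\tau\,\frac{\log B+(1+2\eta)r(e^t-1)}t.\tag{9}$$

**Privacy.** Let $\ell_b$ be the first level at which block $b$ has a quorum. The Poisson lower-tail bound gives
$$\mathbb P(\ell_b>\ell)\le\exp(-\eta^22^\ell r/2).\tag{10}$$
Condition on all the counts. For each query $i$ in block $b$, condition also on all its jumps except the first $\nu_{\ell_b}$ at level $\ell_b$.

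Then $Z(i)$ is a fixed number plus $\tau h_{\ell_b}S^{(i)}$, where the $S^{(i)}$ are independent and $S^{(i)}$ has the law of $S_{\nu_{\ell_b}}$. The fixed numbers can be absorbed into the queries. So Lemma 3 applies conditionally, with
$$Q=\frac{s^2}{\tau^2}\sum_bQ_b,\qquad Q_b:=h_{\ell_b}^{-2}\sum_{i:\,b(i)=b}\rho_{\nu_{\ell_b}}(S^{(i)})^2.$$
Averaging the conditional DP inequalities shows that $Z$ is adaptively $(\varepsilon,\delta')$-DP, where
$$\delta'=\mathbb E\min\big\{1,\ 2\,\mathbb E[\varphi(Q)\mid\text{counts}]\big\}\le2\,\mathbb E\varphi(Q).\tag{11}$$
The $Q_b$ are independent, and the definitions give
$$h_\ell^{-2}/\nu_\ell\le K_\eta(1+\ell)^4\,2^\ell/r.\tag{12}$$

### C. Proof of Part 1

Let $K_1$ be a large absolute constant. First take i.i.d. Gaussian noise with standard deviation $K_1\sigma$. Here $Q$ is $s^2/(K_1\sigma)^2$ times a $\chi_n^2$ variable, and $[\chi^2_n]_q\le n+2q\le3n$. So (6) holds. The error satisfies
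$$\mathbb E\|Z\|_\alpha\le K\sigma\sqrt{\min\{\alpha,\log n\}}.$$
This proves the claim if $\alpha\le\log L$ or $n<q^{13}$.

Otherwise, use the quorum mechanism with
$$\eta=\tfrac12,\qquad B=q^{13},\qquad r=\log B,\qquad\tau=K_1\sigma/\sqrt r.$$
By (9) with $t=1$, we have $\mathbb E\|Z\|_\infty\le K\sigma\sqrt{\log L}$.

For privacy, (10) gives $\mathbb P(2^{\ell_b}>x)\le e^{-x/16}$ for $x\ge1$, and so $[4^{\ell_b}]_k\le Kk^2$. Each block has at most $2n/B$ queries, and $(1+\ell)^42^\ell\le K4^\ell$. Applying (8) and (12) conditionally on the counts therefore yields
$$[Q_b]_k\le\frac{Kk^6n}{Br}\qquad(k\ge1).$$
By (7),
$$\Big[\sum_bQ_b\Big]_q\le\frac{Kn}r\Big(1+\frac{q^{13/2}}{\sqrt B}\Big)\le\frac{Kn}r.$$
Thus $[Q]_q\le Ks^2n/(K_1\sigma)^2$, with $K$ independent of $K_1$. For large $K_1$, (6) and (11) give $\delta'\le\delta$.

### D. Proof of Part 2

Let each share have i.i.d. coordinates distributed as $\tau V$, with $\eta=1/2$ and $\tau=K_1\sigma/\sqrt m$. Then $\|Z\|_\infty\le\tau m=K_1\sigma\sqrt m$. Since $n\ge L^{10}\ge q^9$, inequalities (7) and (8) give
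$$[Q]_q\le\frac{Ks^2}{\tau^2m}\big(n+q^{9/2}\sqrt n\big)\le\frac{Ks^2n}{(K_1\sigma)^2}.$$
Lemma 3 and (6) complete the proof. ∎

## Appendix F: Auxiliary Lemmas

The lower bound in Theorem 3 rests on three lemmas. The first is a sharp counterpart of Lemma 1. It involves the Gaussian privacy profile [19]
$$g(x):=\Phi\Big(\frac1{2x}-\varepsilon x\Big)-e^\varepsilon\,\Phi\Big(-\frac1{2x}-\varepsilon x\Big),\qquad x>0,$$
which is continuous and decreasing.

Equivalently, $g(x)=\mathbb E(1-e^{\varepsilon-\xi})_+$ for $\xi\sim\mathcal N(1/(2x^2),1/x^2)$. Restricting to $\xi>\varepsilon+1/x$ gives $g(x)\ge(1-e^{-1/x})\Phi(-\varepsilon x-1)$. So, for fixed $\varepsilon$ and $L\to\infty$,
$$g(x)\le e^{-(1-o(1))L}\quad\Longrightarrow\quad x\ge(1-o(1))\sqrt{2L}/\varepsilon.\tag{13}$$

**Lemma 5.** *Fix positive $\varepsilon,\delta,s_0,v,D$. Along a sequence $n\to\infty$, let $Z_n\in[-D,D]^n$ be $(\varepsilon,\delta)$-DP at sensitivity $s_0/\sqrt n$, and let $\mathcal C_n\subset[-D,D]^n$ have at most $D$ points. Then*
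$$g(v/s_0)\cdot\limsup_n\mathbb P\Big(\min_{z\in\mathcal C_n}\|Z_n-z\|_2\le v\Big)\le\delta.$$

*Proof.* Rescale so that $s_0=1$, enlarging $D$ if necessary. Write $Z=Z_n$ and $\mathcal C_n=\{z_1,z_2,\dots\}$. Fix $v'>v$. Independently of each other and of $Z$, draw $\theta$ uniformly from $[v,v']$ and $a$ uniformly from $\{\pm n^{-1/2}\}^n$.

Let $k(y)$ be the least $k$ with $\|y-z_k\|_2\le\theta$, or $\infty$ if there is none. Since $\|a\|_2=n^{-1/2}$,
$$\mathbb P\big(k(Z+a)\ne k(Z)\big)\le\frac{D}{(v'-v)\sqrt n}=o(1).$$
Define
$$A:=\Big\{y:\ k(y)<\infty,\ \ \sum_ia(i)\big(y(i)-z_{k(y)}(i)\big)>\varepsilon\|y-z_{k(y)}\|_2^2+\tfrac12\Big\}.$$

Condition on $Z$ and $\theta$, and suppose that $k=k(Z)<\infty$. Put $x=\|Z-z_k\|_2\le v'$ and $\Gamma=\sum_ia(i)(Z(i)-z_k(i))$. Then $Z\in A$ exactly when $\Gamma>\varepsilon x^2+\frac12$. If $k(Z+a)=k$, then $Z+a\in A$ whenever $\Gamma>\varepsilon x^2-\frac12+O(n^{-1/2})$, for a suitable deterministic error term.

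The variable $\Gamma$ has variance $x^2$ and is a sum of independent symmetric terms bounded by $2D/\sqrt n$. Consider the difference
$$\mathbb P\big(\Gamma>\varepsilon x^2-\tfrac12+O(n^{-1/2})\big)-e^\varepsilon\,\mathbb P\big(\Gamma>\varepsilon x^2+\tfrac12\big).$$
For $x\ge n^{-1/4}$, it is $g(x)+O(n^{-1/4})$ by the Berry–Esseen theorem. For $x<n^{-1/4}$, it is $1-o(1)$ by Chebyshev's inequality. In both cases it is at least $g(v')-o(1)$, uniformly in $Z$ and $\theta$.

Now apply (1) for each fixed $(a,\theta)$ and average. We obtain $\delta\ge g(v')\,\mathbb P(k(Z)<\infty)-o(1)$. Letting $n\to\infty$ and then $v'\downarrow v$ proves the lemma. ∎

In the next two lemmas, $\eta\in(0,1/10)$ is fixed and $L$ is large in terms of $\eta$ alone. The terms $o(1)$ refer to $L\to\infty$ and are uniform in all the other data. Recall that $\lambda=\log L$.

**Lemma 6.** *Let $S$ be the sum of the points of a Poisson process on $(0,1]$ whose intensity $\Pi$ is finite and satisfies $\int x^2\,d\Pi\ge(1+6\eta)/(\kappa^2\lambda)$. Then $\mathbb P(S>1)\ge L^{-1+3\eta}$.*

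*Proof.* Suppose first that $\Pi(x>\lambda^{-1/2})\ge\lambda^{-2}$. Any $k=\lceil\sqrt\lambda\rceil$ points above $\lambda^{-1/2}$ force $S>1$. There are at least $k$ such points with probability at least $e^{-1}(\lambda^{-2}/k)^k=L^{-o(1)}$, as required.

Otherwise, discard these points. The remaining intensity is supported on $(0,\lambda^{-1/2}]$, and its second moment is
$$v\ge\frac{1+6\eta-o(1)}{\kappa^2\lambda}.$$
By (4), $e^x-1\ge\kappa^2x^2/4$ for $x\ge0$. Hence, for $t\ge0$,
$$\Lambda(t):=\log\mathbb Ee^{tS}=\int(e^{tx}-1)\,d\Pi\ge\kappa^2vt^2/4.$$

Under the tilted law $\mathbb P_t$ with density $e^{tS-\Lambda(t)}$, the sum $S$ has mean $\Lambda'(t)$ and variance $\Lambda''(t)\le\lambda^{-1/2}\Lambda'(t)$. Put $y=1+\lambda^{-1/8}$. Whenever $\Lambda'(t)\ge y$, Chebyshev's inequality gives $\mathbb P_t(S>1)\ge1-2\lambda^{-1/4}$.

If $\Lambda'(0)\ge y$, we are done. If not, choose $t>0$ with $\Lambda'(t)=y$. The KL-divergence of the tilt satisfies
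$$D(\mathbb P_t\|\mathbb P)=ty-\Lambda(t)\le\frac{y^2}{\kappa^2v}\le\frac{(1+o(1))\lambda}{1+6\eta}.$$
By data processing,
$$\log\frac1{\mathbb P(S>1)}\le\frac{D(\mathbb P_t\|\mathbb P)+\log2}{\mathbb P_t(S>1)}\le\frac{(1+o(1))\lambda}{1+6\eta}\le(1-3\eta)\lambda.\qquad∎$$

The last lemma converts a bound on sums of amplitudes into a bound on sums of their squares, valid on an event of probability $e^{-o(L)}$.

**Lemma 7.** *Let $L^3\le m<\infty$, $M\ge1$ and $\zeta=1/(mM^2L)$. Let $a_1,\dots,a_m$ be i.i.d. copies of a random vector $a\in[0,M]^n$. Suppose that, with probability at least $\eta/2$, fewer than $\zeta n$ coordinates of $S=\sum_ja_j$ exceed $1$. Then there are a Borel set $\mathcal G\subset[0,M]^n$ and a set $\mathcal I$ of at least $(1-\eta)n$ indices such that*
$$\mathbb P(a\in\mathcal G)^m\ge\exp(-L^{1-\eta/2}),\qquad m\,\mathbb E[a(i)^2\mid a\in\mathcal G]\le\frac{1+8\eta}{\kappa^2\lambda}\quad(i\in\mathcal I).$$

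*Proof.* Let $E$ be the event in the hypothesis, and let $\Pi$ be $m$ times the law of $a$.

*Small entries.* Call $i$ *regular* if $\mathbb P(S(i)\le1\mid E)\ge1/2$. By Markov's inequality, all but $2\zeta n$ indices are regular. For a regular $i$,
$$\frac\eta4\le\mathbb P(S(i)\le1)\le e\,\mathbb Ee^{-S(i)}\le\exp\Big(1-\int(1-e^{-a(i)})\,d\Pi\Big).$$
Thus $\int\min\{a(i),1\}\,d\Pi\le K_\eta$, which implies
$$\int_{a(i)\le\lambda^{-2}}a(i)^2\,d\Pi\le K_\eta\lambda^{-2},\qquad\Pi\big(a(i)>\lambda^{-2}\big)\le\lambda^3.\tag{14}$$

*The set $\mathcal G$.* Let $\mathcal G$ consist of the vectors that have

- at most $L^{\eta-1}n$ regular coordinates above $\lambda^{-2}$, and
- fewer than $\zeta n$ coordinates above $1$.

By (14) and Markov's inequality, the first condition fails on a set of $\Pi$-mass at most $\lambda^3L^{1-\eta}$. On $E$, no $a_j$ violates the second condition, so that condition fails on a set of $\Pi$-mass at most $\log(2/\eta)$. Hence $\Pi(\mathcal G^c)\le2\lambda^3L^{1-\eta}$. It follows that $\mathbb P(a\in\mathcal G)=1-o(1)$ and
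$$\mathbb P(a\in\mathcal G)^m\ge e^{-2\Pi(\mathcal G^c)}\ge\exp(-L^{1-\eta/2}).$$

*Large entries.* The integral of $a(i)^21_{\{a(i)>1\}}$ over $\mathcal G$ has average at most $m\zeta M^2=1/L$ over $i$. So all but $n\lambda^2/L$ indices satisfy
$$\int_{\mathcal G}a(i)^21_{\{a(i)>1\}}\,d\Pi\le\lambda^{-2}.\tag{15}$$

*Intermediate entries.* Put $\psi_i(a)=a(i)$ if $a\in\mathcal G$ and $\lambda^{-2}<a(i)\le1$, and put $\psi_i(a)=0$ otherwise. Let $\mathcal J$ be the set of regular indices with
$$\int\psi_i^2\,d\Pi\ge\frac{1+7\eta}{\kappa^2\lambda}.$$
We claim that $|\mathcal J|\le\eta n/2$.

Suppose not. Draw $N=\lceil L^{1-2\eta}\rceil$ i.i.d. uniform indices $i_1,\dots,i_N$ from $\mathcal J$, independently of the $a_j$. Define
$$\widetilde\psi_k:=\psi_{i_k}\cdot1\{\psi_{i_l}=0\text{ for all }l\ne k\}.$$
For fixed $a\in\mathcal G$ and $i_k$, the indicator vanishes with probability at most $N\cdot2L^{\eta-1}/\eta\le4L^{-\eta}/\eta$. By (14),
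$$\mathbb E\int\big(\psi_{i_k}^2-\widetilde\psi_k^2\big)\,d\Pi\le4\lambda^3L^{-\eta}/\eta=o(\lambda^{-2}).$$
Two applications of Markov's inequality show that, with probability $1-o(1)$, at least $N/2$ values of $k$ satisfy $\int\widetilde\psi_k^2\,d\Pi\ge(1+6\eta)/(\kappa^2\lambda)$.

Fix such a draw. The sets $\{\widetilde\psi_k>0\}$ are disjoint, and their union has $\Pi$-mass $\mu\le N\lambda^3\le L$. The number of $a_j$ in the union is binomial, and is within total variation $\mu^2/m\le1/L$ of $\mathrm{Poisson}(\mu)$. At this cost we may replace these $a_j$ by a Poisson process with intensity $\Pi$ on the union.

The sums $\sum_j\widetilde\psi_k(a_j)$ are then independent over $k$. By Lemma 6, at least $N/2$ of them each exceed $1$ with probability at least $L^{-1+3\eta}$. The probability that none exceeds $1$ is therefore at most $\exp(-L^\eta/2)$.

Since $S(i_k)\ge\sum_j\widetilde\psi_k(a_j)$, we conclude that $\max_kS(i_k)>1$ with overall probability $1-o(1)$. Given $E$, however, this event has probability at most $2N\zeta/\eta=o(1)$. That contradicts $\mathbb P(E)\ge\eta/2$ and proves the claim.

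*Conclusion.* Let $\mathcal I$ consist of the regular indices outside $\mathcal J$ that satisfy (15). Then $|\mathcal I|\ge(1-\eta)n$. For $i\in\mathcal I$, adding the three ranges of entries gives
$$\int_{\mathcal G}a(i)^2\,d\Pi\le\frac{1+7\eta}{\kappa^2\lambda}+K_\eta\lambda^{-2}.$$
Dividing by $\mathbb P(a\in\mathcal G)=1-o(1)$ finishes the proof. ∎

## Appendix G: Proof of Theorem 3

Fix $\eta\in(0,1/10)$, and take $L$ large in terms of $\eta$ and $\varepsilon$. The terms $o(1)$ refer to $L\to\infty$. Since $\varepsilon$ is fixed, $\lambda\sim\log\log(1/\delta)$.

### A. The Upper Bound

Use the quorum mechanism with
$$B=\lceil L\lambda^5\rceil,\qquad r=\frac\lambda{e^{t_*}-1},\qquad\tau=\frac\sigma{(1-\eta)^2\sqrt r}.$$
By (9) with $t=t_*$,
$$\mathbb E\|Z\|_\infty\le\frac{1+\eta+o(1)}{(1-\eta)^2}\,\kappa\sigma\sqrt\lambda.\tag{16}$$
It remains to prove privacy for all large $n$.

Let $I_N$ be the Fisher information of $S_N$. We use the central limit theorem for Fisher information [18] (see also [20]): if i.i.d. summands have finite variance $v$ and finite Fisher information, then the Fisher information of a sum of $N$ of them is asymptotic to $1/(Nv)$. It gives
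$$I_{\nu_0}\le\frac{1+o(1)}{(1-\eta)^3r}.$$

To control the other levels, put $\xi_b=2^{\ell_b}1_{\{\ell_b\ge1\}}$. By (10),
$$\mathbb Ee^{\xi_b}\le1+\sum_{\ell\ge1}\exp\big(-2^\ell(\eta^2r/4-1)\big)\le1+\lambda^{-5}.$$
The $\xi_b$ are independent, so $\sum_b\xi_b\le4L$ outside an event of probability at most $\exp(B\lambda^{-5}-4L)\le e^{-2L}$.

When $\sum_b\xi_b\le4L$, every $\ell_b$ is at most $2\lambda$. Then (8) and (12) give
$$\bar I:=\frac1B\sum_bh_{\ell_b}^{-2}I_{\nu_{\ell_b}}\le I_{\nu_0}+\frac{K_\eta\lambda^4L}{Br}\le\frac1{(1-\eta)^4r}.$$

Fix such counts and let $n\to\infty$. By the law of large numbers within each block, $Q$ converges in mean to
$$\frac{\varepsilon^2}{2L}(1-\eta)^4r\bar I\le\frac{\varepsilon^2}{2L}.$$
The function $\varphi$ is increasing and Lipschitz, and $2\varphi(\varepsilon^2/(2L))=\delta/L$. The law of the counts does not depend on $n$, so bounded convergence in (11) gives
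$$\limsup_{n\to\infty}\delta'\le\delta/L+e^{-2L}<\delta.$$
The mechanism is thus adaptively $(\varepsilon,\delta)$-DP for all large $n$. Letting $\delta\to0$ and then $\eta\to0$ in (16) proves the upper bound.

### B. The Lower Bound

If $m=\infty$, replace $m$ by $\lceil L^3\rceil$. Take any $R>\liminf_nR_{\infty,m}(n,\varepsilon,\delta)$. Set $s=s_0/\sqrt n$, with $s_0$ chosen so that $\sigma=s_0\sqrt{2L}/\varepsilon$ satisfies $R\sigma=1-3\eta$. For infinitely many $n$, there is then an $m$-divisible $Z$ that satisfies (1) and $\mathbb E\|Z\|_\infty\le1-3\eta$. All numerical parameters chosen below are independent of $n$.

**Step 1: truncation and rounding.** By Jensen's inequality, a share $W$ satisfies
$$\mathbb E\|W\|_\infty\le\mathbb E\|Z-\mathbb EZ\|_\infty+\|\mathbb EZ\|_\infty/m\le3.$$
Put $M=12m/\delta$, and replace a share by zero whenever $\|W\|_\infty>M$. This changes $Z$ with probability at most $\delta/4$. The new sum, which we still call $Z$, is $(\varepsilon,2\delta)$-DP. By Markov's inequality,
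$$\mathbb P(\|Z\|_\infty\le1-2\eta)\ge\eta-\delta/4\ge3\eta/4.\tag{17}$$

Round the shares toward zero to multiples of $1/(mL)$, obtaining $X_1,\dots,X_m$. Their sum $\widehat Z$ satisfies $\|\widehat Z-Z\|_\infty\le1/L\le\eta$. Apply Lemma 2 with $H_0=\log(2MmL+1)$ and a value of $T$ to be chosen below.

Let $a_j(i)$ be the conditional standard deviation of $X_j(i)$ given $\Theta_j$. The vectors $a_j\in[0,M]^n$ are i.i.d. Put $S=\sum_ja_j$.

**Step 2: the standard deviations have small sums.** Choose $\beta\in(0,1/2)$ with $2M\sqrt{2\beta}\le\eta/m$. Fix $i$ and $\boldsymbol\Theta$, and let $x_j^-\le x_j^+$ be conditional $\beta$- and $(1-\beta)$-quantiles of $X_j(i)$.

Clipping $X_j(i)$ to $[x_j^-,x_j^+]$ changes it by at most $2M\sqrt{2\beta}$ in root mean square. The clipped variable has standard deviation at most $(x_j^+-x_j^-)/2$. Hence
$$\max\Big\{\sum_jx_j^+,\ -\sum_jx_j^-\Big\}\ge\sum_j\frac{x_j^+-x_j^-}2\ge S(i)-\eta.$$
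With conditional probability at least $\beta^m$, we have $X_j(i)\ge x_j^+$ for every $j$. The same bound holds for the event that $X_j(i)\le x_j^-$ for every $j$. Therefore
$$\mathbb P\big(|\widehat Z(i)|\ge S(i)-\eta\ \big|\ \boldsymbol\Theta\big)\ge\beta^m.$$

Let $\zeta=1/(mM^2L)$, and let $F$ be the fraction of indices with $|\widehat Z(i)|>1-\eta$. On the event in (17), $F=0$. If at least $\zeta n$ coordinates of $S$ exceed $1$, then $\mathbb E[F\mid\boldsymbol\Theta]\ge\zeta\beta^m$. By Lemma 2, both happen together with probability at most $\sqrt{mH_0/T}/(\zeta\beta^m)^2$.

Choose $T$ so that this bound is at most $\eta/4$. Then, with probability at least $\eta/2$, fewer than $\zeta n$ coordinates of $S$ exceed $1$. Lemma 7 now supplies sets $\mathcal G$ and $\mathcal I$.

**Step 3: an event with little noise.** The event that all $a_j$ lie in $\mathcal G$ depends only on $\boldsymbol\Theta$ and has probability at least $\exp(-L^{1-\eta/2})$. Let $\mu=\mathbb E[\widehat Z\mid\boldsymbol\Theta]$. Given this event, for $i\in\mathcal I$, the mean of $(\widehat Z(i)-\mu(i))^2$ is
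$$m\,\mathbb E[a_1(i)^2\mid a_1\in\mathcal G]\le\frac{1+8\eta}{\kappa^2\lambda}.$$

Restrict all vectors to $\mathcal I$, and normalize norms by $|\mathcal I|$. By Markov's inequality, $\|\widehat Z-\mu\|_2^2\le(1+9\eta)/(\kappa^2\lambda)$ with conditional probability at least $\eta/2$. Since the rounding error is at most $1/L$, this implies
$$\|Z-\mu\|_2\le v:=\sqrt{\frac{1+10\eta}{\kappa^2\lambda}}.$$

The vector $\mu$ takes at most $e^{mTH_0}$ values, and the coordinates of $\mu$ and $Z$ are bounded by $mM$. The restricted noise is $(\varepsilon,2\delta)$-DP at sensitivity $s_0\sqrt{1-\eta}/\sqrt{|\mathcal I|}$, which is at most $s$. Letting $n\to\infty$ in Lemma 5 gives
$$g\Big(\frac v{s_0\sqrt{1-\eta}}\Big)\le\frac{4\delta}\eta\exp(L^{1-\eta/2})=e^{-(1-o(1))L}.$$

By (13), $v\ge(1-o(1))\sqrt{1-\eta}\,\sigma$. Hence
$$R=\frac{1-3\eta}\sigma\ge(1-o(1))(1-3\eta)\sqrt{\frac{1-\eta}{1+10\eta}}\ \kappa\sqrt\lambda,$$
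where the term $o(1)$ does not depend on $R$ or $m$. Let $R$ decrease to $\liminf_nR_{\infty,m}(n,\varepsilon,\delta)$, then let $\delta\to0$, and finally let $\eta\to0$. This proves the lower bound. ∎
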